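# Ties, Resampling, and the Expected Sample Size of Fixed-Width Stopping Rules for Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequential sampling procedure can augment its earlier observations or replace them by new ones. We ask whether this choice can change the order of the expected sample size. We study the fully sequential procedure of Bayraksan and Pierre-Louis with tolerance $\epsilon$, inflation factor $h(n)\le n^{-1/2}$, $r$ fixed replication groups, and two equally long sample streams whose successive sizes have ratio tending to one. The programs covered include finite programs with light-tailed costs and finite-scenario, piecewise-linear convex programs over polytopes. Let $N_0$ be the first sample size at which the inflation factor permits stopping. The expected final sample size is asymptotic to $N_0$ if the assessment stream is periodically resampled, or if all optimal solutions have the same cost almost surely. If their costs differ and both streams are always augmented, then for $r\ge2$ it is $N_0^{\theta}\epsilon^{-2(1-\theta)+o(1)}$. Here $\theta>0$ is a Dirichlet eigenvalue determined by $r$ and the optimal set. We prove that $\theta<0.92$ for every such optimal set. Resampling can therefore reduce a polynomial expected sample size to a logarithmic one. For $r=1$ we prove a corresponding separation for the second moment.

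**Key words.** Stochastic programming; stopping rules; multiple optimal solutions; resampling; exit times from cones

## 1 Introduction

Our object of study is the stochastic program

$$z^*=\min_{x\in X}Ef(x,\tilde\xi),\tag{SP}$$

together with its approximation from independent and identically distributed observations,

$$z_n^*=\min_{x\in X}\frac1n\sum_{j=1}^nf(x,\tilde\xi^j).\tag{SP$_n$}$$

Write $X^*$ and $X_n^*$ for their sets of optimal solutions, which we take to be nonempty. We do not require $X^*$ to be a singleton. We assume the following.

**(B1)** There are $C,\beta>0$ such that $P(X_n^*\not\subseteq X^*)\le Ce^{-\beta n}$ for all $n$.

**(B2)** For some $d\ge0$, with probability one (w.p.1),
$$f(x,\tilde\xi)=f_0(\tilde\xi)-\langle v(x),\eta(\tilde\xi)\rangle\qquad\text{for all }x\in X^*.$$
Here $\eta(\tilde\xi)\in\mathbb R^d$ has mean zero, identity covariance and finite moments of all orders, and $Q=\operatorname{conv}v(X^*)$ is a $d$-dimensional polytope.

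We say that (SP) has a *tie* if $d\ge1$. Thus there is no tie exactly when all optimal solutions have the same cost w.p.1.

The two standard families satisfying (B1) also satisfy (B2). In the first, $X$ is finite and each cost has a finite moment generating function near zero [13]. In the second, $\tilde\xi$ has finite support, $X$ is a polytope, and each $f(\cdot,\xi)$ is convex and piecewise linear [18]. In both, fix $x_0\in X^*$ and take the coordinates of $\eta$ to be an orthonormal basis of the span of the differences $f(x,\tilde\xi)-f(x_0,\tilde\xi)$, $x\in X^*$. In the second family, a positive combination of the convex functions $f(\cdot,\xi)$ is constant on the polytope $X^*$. Each of them is therefore affine there, and so is $v$.

Bayraksan and Pierre-Louis [4] developed a fully sequential procedure (FSP) for programs satisfying (B1). One stream of observations generates a candidate solution. A second stream, split into $r$ groups, gives the confidence interval of [2] on its optimality gap. Sampling ends once the interval's width plus an inflation factor $h(n)$ is at most $\epsilon$. Either stream may be augmented or periodically resampled. Following an idea in [12], they recommend resampling as a way of escaping unfavorable sample paths, and they support this with experiments. Their results on the expectation and growth of the sample size, however, assume a unique optimal solution and are the same for all resampling frequencies.

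In this paper we ask: *can resampling change the order of the expected sample size, and on which programs?* For the version of FSP in §2.1, with $r\ge2$ and $h(n)=o(n^{-1/2})$, it does so exactly on the programs that have a tie. Let $N_0$ be the first scheduled sample size with $h(N_0)\le\epsilon$. When the assessment stream is resampled, the expected sample size is asymptotic to $N_0$. When there is a tie and both streams are augmented, it is

$$N_0^{\theta}\,\epsilon^{-2(1-\theta)+o(1)}.$$

The reason is that FSP must wait until $r+1$ independent random walks favor the same vertex of $Q$, and this waiting time has a power tail with exponent $\theta$. The main difficulty is to show that $\theta<1$ for *every* polytope. We prove that $\theta<0.92$ when $r\ge2$, which includes the two-replication estimator recommended in [4]. For $r=1$ we prove $\theta<1.8$, which gives the same dichotomy for the second moment.

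Sequential procedures with these gap estimators have also been studied in [3, 15, 16]. Coinciding solutions are known to cause undercoverage [2, 15], and multiple optimal solutions are known to cause a bias of order $n^{-1/2}$ [13]. The stopping rule of Pasupathy and Song [16] contains a threshold term of order $n^{-1/2}$. Blanchet, Glynn and Yang [5] obtain random limits for normalized fixed-width stopping times when the limiting scale process is strictly positive. Our statistic instead vanishes on a set of positive measure. We know of no earlier result that separates augmentation from resampling by the order of the expected sample size.

Several of our tools come from elsewhere. The connection between exit times from cones and eigenvalues is classical [1, 9], as is the Ornstein–Uhlenbeck time change [7]. Sharp results for random walks [10] impose geometric conditions that our cones need not satisfy, so we prove the weaker estimates we need. Deciding whether an exit exponent exceeds one is also the central issue in Brownian pursuit [6, 17], for a different family of cones. That restarting can remove heavy tails is familiar from randomized algorithms [14]. Our contributions are the reduction of FSP to an exit problem, the resulting sample size asymptotics, and an eigenvalue bound that is uniform over all polytopes.

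In §2 we describe the procedure and the geometry of ties. In §3 we define and bound $\theta$. Resampling is treated in §4 and augmentation in §5. Examples follow in §6 and conclusions in §7.

## 2 Gap Estimation in the Presence of Ties

### 2.1 Description of the Procedure

Fix $r\ge1$ and $\alpha\in(0,1/2)$. Let $2r\le n_1<n_2<\cdots$ be multiples of $r$ with $n_{k+1}/n_k\to1$, for example a linear schedule. Let $h$ be positive and nonincreasing, with $h(n)\le n^{-1/2}$. These conditions, (B1) and (B2) are in force throughout.

**FSP:**

*Input:* A tolerance $\epsilon>0$ and resampling frequencies $k_f^m,k_f^n\in\{1,2,\dots,\infty\}$. Start with $k=1$.

1. Bring each of two independent streams to size $n_k$. Draw the candidate stream afresh if $k_f^m$ divides $k$, and augment it otherwise. Treat the assessment stream likewise, using $k_f^n$. Assessment observations are dealt in turn to $r$ groups and remain in their groups.
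2. Solve the sampling problem of the candidate stream to obtain $\hat x_k$, and that of group $i$ to obtain $x_{k,i}$.
3. Within group $i$, compute the sample mean and sample variance of $f(\hat x_k,\cdot)-f(x_{k,i},\cdot)$. Average over the groups to obtain $G_k$ and $s_k^2$.
4. Stop and return $\hat x_k$ if
$$G_k+t_{n_k-1,\alpha}\,s_k/\sqrt{n_k}+h(n_k)\le\epsilon.\tag{1}$$
Otherwise increase $k$ by one and go to step 1.

Here $t_{n,\alpha}$ is the upper $\alpha$ quantile of Student's distribution with $n$ degrees of freedom. The solver may select among optimal solutions by any measurable rule.

Denote the stopping iteration by $K$ and the final sample size by $N=n_K$. Put

$$k_0=\min\{k:h(n_k)\le\epsilon\},\qquad N_0=n_{k_0},\qquad \Lambda=\frac1{\epsilon^2N_0}.$$

Then $N\ge N_0$, and $N_0\to\infty$ as $\epsilon\downarrow0$. Since $\epsilon<h(n_{k_0-1})$ when $k_0>1$, we have $\epsilon\le1$ and $\Lambda\ge1/2$ once $N_0$ is large. If $\sqrt n\,h(n)\to0$, then $\Lambda\to\infty$.

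Positive constants $c,C,\beta$ may change from line to line. They never depend on $\epsilon$ or $h$.

### 2.2 The Agreement Set

Suppose there is a tie, and let $H(z)=\max_{v\in Q}\langle v,z\rangle$. For a vertex $v$ of $Q$, let $C_v=\{z:\langle v,z\rangle=H(z)\}$ be its normal cone. Write $\gamma$ for the standard Gaussian measure in any dimension, and set

$$p_v=\gamma(C_v),\qquad \pi_r=\sum_vp_v^{\,r+1}.$$

Each $C_v$ has nonempty interior and lies in a half-space. Hence $0<p_v\le1/2$ and $0<\pi_r\le2^{-r}$.

In $(\mathbb R^d)^{r+1}$, with points $z=(z^0,\dots,z^r)$, define

$$A=\bigcup_vC_v^{\,r+1},\qquad A^\circ=\bigcup_v(\operatorname{int}C_v)^{r+1},\qquad D=A^c.$$

We call $A$ the *agreement set*. It is the zero set of the Lipschitz, positively homogeneous function

$$\Delta(z)=\min_{v\in Q}\sum_{i=0}^r\big[H(z^i)-\langle v,z^i\rangle\big]=\sum_{i=0}^rH(z^i)-H\Big(\sum_{i=0}^rz^i\Big).\tag{2}$$

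Let $S_k^0$ be the sum of $\eta$ over the candidate stream at iteration $k$, and $S_k^i$ its sum over group $i$. The vector

$$Z_k=n_k^{-1/2}\big(S_k^0,\sqrt r\,S_k^1,\dots,\sqrt r\,S_k^r\big)$$

has identity covariance, and each of its moments is bounded in $k$.

Let $\mathcal E_k$ be the event that all $r+1$ sampling problems at iteration $k$ have their optimal sets inside $X^*$. By (B1), with or without a tie,

$$\sum_{k:\,n_k\ge n}P(\mathcal E_k^c)\le Ce^{-\beta n}.\tag{3}$$

In particular, the probability of returning a nonoptimal solution is at most $Ce^{-\beta N_0}$ for all resampling frequencies.

**Lemma 1.** *If there is no tie, then $G_k=s_k=0$ on $\mathcal E_k$. If there is a tie, the following hold on $\mathcal E_k$.*

*(i) If $Z_k\in A^\circ$, then $G_k=s_k=0$.*

*(ii) $\sqrt{rn_k}\,G_k=\sum_{i=0}^r[H(Z_k^i)-\langle v(\hat x_k),Z_k^i\rangle]\ge\Delta(Z_k)$.*

*(iii) The left side of (1) is at most $M_k/\sqrt{n_k}$, for random variables $M_k\ge0$ with $\sup_kEM_k^q<\infty$ for every $q>0$.*

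**Proof.** On $\mathcal E_k$, the difference in step 3 equals $\langle v(x_{k,i})-v(\hat x_k),\eta\rangle$, which is zero if $d=0$. Moreover, $v(\hat x_k)$ maximizes $\langle\cdot,S_k^0\rangle$ over $Q$, and $v(x_{k,i})$ maximizes $\langle\cdot,S_k^i\rangle$.

In (i) these maximizers are unique and equal. Averaging the differences gives (ii), since the term with $i=0$ vanishes. For (iii), $\sqrt{n_k}\,G_k\le C|Z_k|$, and $s_k^2$ is at most a constant times the average of $|\eta|^2$ over the assessment stream. ■

## 3 The Agreement Exponent

Throughout this section there is a tie. Define

$$\theta=\theta_r(Q)=\inf_{0\ne\varphi\in C_c^\infty(D)}\frac{\int|\nabla\varphi|^2\,d\gamma}{2\int\varphi^2\,d\gamma}.\tag{4}$$

By truncation and smoothing, every nonzero Lipschitz function that vanishes on $A$ is an admissible test function. The Gaussian Poincaré inequality and the bound $(\int\varphi\,d\gamma)^2\le\gamma(D)\int\varphi^2d\gamma$ give

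$$\theta\ge\gamma(A)/2=\pi_r/2>0.\tag{5}$$

### 3.1 Exit Time Estimates

Let $W$ be a standard Brownian motion in $(\mathbb R^d)^{r+1}$, and let $\tau$ be its hitting time of $A$. The process $e^{-s/2}W_{e^s}$ is an Ornstein–Uhlenbeck process. We use two standard facts about it; see [11] for killed symmetric processes.

- Killed on leaving $D$, its semigroup has norm $e^{-\theta s}$ on $L^2(D,\gamma)$.
- Killed on leaving a bounded, connected, smooth open set $O$, its transition density with respect to $\gamma$, multiplied by $e^{\theta_Os}$, converges uniformly to $\psi(z)\psi(z')$. Here $\theta_O$ is (4) with $O$ in place of $D$, and $\psi>0$ is the normalized principal eigenfunction.

**Lemma 2.** *(i) From any starting point, $\tau=\inf\{t>0:W_t\in A^\circ\}$ w.p.1.*

*(ii) For all $z$ and $t>0$, $P_z(\tau\ge t)\le2(|z|^2/t)^\theta$.*

*(iii) Given $\delta>0$, there are a bounded open set $O$ and an open ball $B$, with $\bar B\subset O$ and $\bar O\subset D$, such that for all large $L$ and all $z\in\bar B$,*
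$$P\big(W_t/\sqrt t\in O\text{ for }1\le t\le L,\ W_L/\sqrt L\in B\ \big|\ W_1=z\big)\ge2L^{-\theta-\delta}.$$

**Proof.** (i) If $z\in C_v^{r+1}$, then $z+(\operatorname{int}C_v)^{r+1}\subset A^\circ$. Brownian motion started at $z$ enters this open cone immediately, by scaling and Blumenthal's zero–one law. Apply the strong Markov property at $\tau$.

(ii) The case $z=0$ is trivial. By scaling we may take $|z|=1$, and then assume $t>1$. The density of $W_1$ with respect to $\gamma$ has $L^2(\gamma)$ norm $\sqrt e<2$. The Cauchy–Schwarz inequality and the first fact, applied with $s\uparrow\ln t$, give the bound.

(iii) Choose $\varphi$ whose quotient in (4) is less than $\theta+\delta$. Enclose its support in a bounded smooth open set with closure in $D$. Some component $O$ of this set has $\theta_O<\theta+\delta$. Apply the second fact. ■

When both streams are always augmented, $\sqrt{n_k}Z_k=Y(n_k)$ for a random walk $Y(n)$ indexed by the multiples of $r$. This walk has mean zero and covariance $nI$. Write $P_{n,z}$ for its law when started from $Y(n)=\sqrt n\,z$, and put $V(z)=(1+|z|^2)^\theta$.

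**Lemma 3.** *Let $0<\delta<\theta$.*

*(i) For all sufficiently large $n$, all $t\ge n$ and all $z$,*
$$P_{n,z}\big(Y(n_k)\notin A^\circ\text{ for all }n_k\in(n,t]\big)\le CV(z)(n/t)^{\theta-\delta}.$$

*(ii) With $O$ and $B$ as in Lemma 2, there is an integer $L\ge2$ such that, for all sufficiently large $n$ and all $z\in\bar B$,*
$$P_{n,z}\big(Y(m)/\sqrt m\in O\text{ for }n\le m\le Ln,\ Y(Ln)/\sqrt{Ln}\in B\big)\ge L^{-\theta-\delta}.$$

**Proof.** (i) Fix an integer $L\ge2$. Let $F$ be the stated event with $t=Ln$, and let $Z'=Y(Ln)/\sqrt{Ln}$. Then $Z'=z/\sqrt L+\zeta$, where each moment of $\zeta$ is bounded uniformly in $n$ and $L$.

If $|z|^2>L$, this gives $E_{n,z}V(Z')\le CL^{-\theta}V(z)$.

If $|z|^2\le L$, we claim that
$$P_{n,z}(F)\le3(L-1)^{-\theta}V(z)$$
for all $n$ beyond a threshold depending on $L$. Otherwise the inequality fails along a sequence with $n\to\infty$ and starting points converging to some $z$. The points $n_k/n$ become dense in $[1,L]$, and $A^\circ$ is open. Donsker's theorem and Lemma 2(i) therefore give $\limsup P(F)\le P_z(\tau\ge L-1)$ along this sequence. This contradicts Lemma 2(ii).

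Hölder's inequality with exponent $2\theta/\delta$ on $V(Z')$ now shows that, in both cases,
$$E_{n,z}[V(Z');F]\le CL^{-\theta+\delta/2}V(z),$$
with $C$ independent of $L$. Choose $L$ with $C\le L^{\delta/2}$. Iterating over the intervals $(L^jn,L^{j+1}n]$ by the Markov property, and using $V\ge1$, proves (i).

(ii) Fix an integer $L$ for which Lemma 2(iii) holds. The event there is open in the uniform topology. The same compactness argument, with the lower bound in the portmanteau theorem, proves (ii). ■

### 3.2 Bounds Valid for Every Polytope

We will use $\Delta$ itself as a test function in (4). Its quotient can be expressed through one function of a correlation parameter.

Let $U,U'$ be independent standard normal vectors in $\mathbb R^d$. Put $U_\rho=\rho U+\sqrt{1-\rho^2}\,U'$ and
$$\Psi(\rho)=\operatorname{Cov}\big(H(U),H(U_\rho)\big).$$
If $H_j$ is the Hermite component of $H$ of degree $j$, the usual Gaussian interpolation formulas (see [8]) give

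$$\Psi(\rho)=\sum_{j\ge1}\rho^j\|H_j\|^2_{L^2(\gamma)},\qquad \Psi'(\rho)=E\langle\nabla H(U),\nabla H(U_\rho)\rangle.\tag{6}$$

Dilating $Q$ does not change $\theta$, so for the rest of this section we normalize $EH(U)=1$.

**Lemma 4.** *Let $\kappa=\operatorname{diam}(Q)/\sqrt{2\pi}$. For $0\le\rho<1$,*
$$(2\kappa-1)_+^2\ \le\ \Psi''(\rho)\ \le\ \frac{\kappa}{\sqrt{1-\rho^2}}.$$

**Proof.** For the upper bound, let $g$ be the convolution of $H$ with a centered Gaussian density. Then $g$ is smooth and convex, its Hessian is bounded, and $\nabla g$ takes values in $Q$. Its covariance function $\Psi_g$ satisfies
$$\Psi_g''(\rho)=E\operatorname{tr}\big[\nabla^2g(U)\,\nabla^2g(U_\rho)\big].$$

Let $e$ be a unit vector. The integral of $e^\top\nabla^2g\,e\ge0$ along any line parallel to $e$ is at most $\operatorname{diam}(Q)$. Given $U$ and the component of $U'$ orthogonal to $e$, the vector $U_\rho$ lies on such a line and has density at most $(2\pi(1-\rho^2))^{-1/2}$ on it. Hence
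$$E\big[\nabla^2g(U_\rho)\,\big|\,U\big]\preceq\frac{\kappa}{\sqrt{1-\rho^2}}\,I.$$
Also $\nabla^2g(U)\succeq0$, and Gaussian integration by parts gives
$$E\operatorname{tr}\nabla^2g(U)=E\langle U,\nabla g(U)\rangle\le EH(U)=1.$$
This proves the upper bound for $\Psi_g''$. As the smoothing variance tends to zero, $g\to H$ in $L^2(\gamma)$, so $\Psi_g''(\rho)\to\Psi''(\rho)$ by (6).

For the lower bound, note that translating $Q$ adds a linear function to $H$, which changes neither $EH(U)$ nor $\Psi''$. We may thus assume that $Q$ contains $\pm\frac12\operatorname{diam}(Q)e$ for a unit vector $e$. With $y=\langle e,U\rangle$,
$$E[(y^2-1)H(U)]\ge\tfrac12\operatorname{diam}(Q)\,E|y|^3-1=2\kappa-1.$$
The function $y^2-1$ has Hermite degree two and squared norm $2$. By (6) and Cauchy–Schwarz,
$$\Psi''(\rho)\ge2\|H_2\|^2_{L^2(\gamma)}\ge(2\kappa-1)_+^2.\qquad■$$

The two bounds complement each other. A small $\kappa$ makes the gradient of $\Delta$ small, while a large $\kappa$ forces its variance to be large.

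**Theorem 5.** *For every polytope $Q$ of dimension $d\ge1$:*

*(i) $\theta_1(Q)<1.8$, and $\theta_r(Q)<0.92$ for all $r\ge2$;*

*(ii) $\pi_r/2\le\theta_r(Q)\le C_Q\,r^2\pi_r$ for all $r\ge1$, where $C_Q$ depends only on $Q$.*

**Proof.** (i) Put $R=r+1$ and $\rho_0=R^{-1/2}$. Under $\gamma$, the vector $\bar z=\rho_0\sum_iz^i$ is standard normal and has correlation $\rho_0$ with each $z^i$. By (2),
$$\Delta=\sum_iH(z^i)-\sqrt R\,H(\bar z),\qquad \nabla_{z^i}\Delta=\nabla H(z^i)-\nabla H(\bar z)\quad\text{a.e.}$$
Using (6), $\Psi(0)=0$ and Taylor's formula, we obtain

$$\begin{aligned}
(E\Delta)^2&=R(\sqrt R-1)^2,\\
E|\nabla\Delta|^2&=2R\int_{\rho_0}^1\Psi''(t)\,dt,\\
\operatorname{Var}\Delta&=2R\big[\Psi(1)-\Psi(\rho_0)/\rho_0\big]\\
&=2R\Big[(\sqrt R-1)\int_0^{\rho_0}t\,\Psi''(t)\,dt+\int_{\rho_0}^1(1-t)\Psi''(t)\,dt\Big].
\end{aligned}$$

For $\lambda>0$ define
$$J=\int_{\rho_0}^1\frac{(1-\lambda+\lambda t)_+}{\sqrt{1-t^2}}\,dt,\qquad b_1=\frac{\lambda(\sqrt R-1)}{2R},\qquad b_2=\frac{\lambda(\sqrt R-1)^2}{2}.$$
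Let $u=(2\kappa-1)_+$, so that $\kappa\le(1+u)/2$. Lemma 4, followed by maximization over $u$, gives

$$\frac{E|\nabla\Delta|^2-\lambda E\Delta^2}{2R}\le\frac{1+u}{2}J-b_1u^2-b_2\le\frac J2+\frac{J^2}{16b_1}-b_2.\tag{7}$$

If the right side is negative, then $\theta<\lambda/2$. With $t_0=\max\{\rho_0,1-1/\lambda\}$,
$$J=(1-\lambda)\arccos t_0+\lambda\sqrt{1-t_0^2}.$$

For $R=3$ and $\lambda=1.84$, we have $J<0.700$, $b_1>0.224$ and $b_2>0.493$. The right side of (7) is then less than $0.350+0.137-0.493<0$.

For $R=2$ and $\lambda=3.6$, we have $J<0.505$, $b_1>0.372$ and $b_2>0.308$. The right side is less than $0.253+0.043-0.308<0$.

For $r>2$, use the test function of the case $r=2$, applied to the first three blocks. It vanishes on $A$ and has the same quotient.

(ii) The lower bound is (5). For $a>0$, let $C_v^a$ be the $a$-neighborhood of $C_v$, and put $g_a=\sum_v\gamma(C_v^a)^R$. The $a$-neighborhood of $A$ has measure at most $g_a$. When $g_a<1$, the test function $\min\{\operatorname{dist}(z,A)/a,1\}$ gives

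$$\theta\le\frac{g_a}{2a^2(1-g_a)}.\tag{8}$$

The boundary of $C_v$ lies in finitely many hyperplanes, so $\gamma(C_v^a)\le p_v+C_Qa$. Taking $a=1/R$ yields $g_a\le C_Q\pi_r$ with a larger constant. This proves the upper bound for large $r$. Enlarging $C_Q$ covers the remaining values. ■

## 4 The Procedure with Resampling

We first show that resampling the assessment stream removes the need for a unique optimal solution.

**Theorem 6.** *Suppose that $k_f^n<\infty$, or that there is no tie. For all sufficiently large $N_0$,*
$$P(K-k_0>j)\le Ce^{-cj},\qquad j\ge0.$$
*Consequently $E(N/N_0)^p\to1$ as $\epsilon\downarrow0$, for every $p>0$.*

**Proof.** Without a tie, the tail bound follows from Lemma 1 and (3). Suppose there is a tie and $k_f^n<\infty$.

The boundaries of the cones $C_v$ lie in a finite union of hyperplanes. By the central limit theorem, there is a multiple $\ell$ of $k_f^n$ such that any sum of at least $\ell$ independent copies of $\eta$ falls in any given translate of this union with probability at most $1/2$.

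Let $k\ge k_0$ be a multiple of $\ell$, and condition on all observations through iteration $k-\ell$. The sum $S_k^0$ is a known vector plus at least $\ell$ new terms. It therefore lies in the interior of some $C_v$ with conditional probability at least $1/2$. The assessment groups are new and independent of $S_k^0$. For large $N_0$, all their sums lie in the interior of that same cone with probability at least $\frac12\min_vp_v^r$.

Thus $Z_k\in A^\circ$ has conditional probability at least $\frac14\min_vp_v^r$. If $K>k_0+2j$, then by Lemma 1(i) one of two things happens: either $Z_k\notin A^\circ$ at every multiple of $\ell$ in $(k_0+j,k_0+2j]$, or $\mathcal E_k$ fails for some $k>k_0+j$. Both probabilities decay exponentially in $j$.

Finally, $1\le N/N_0\le(\sup_{k\ge k_0}n_{k+1}/n_k)^{K-k_0}$. The base tends to one, so the tail bound gives convergence of all moments. ■

The iterations before $k_0$ cannot end the procedure and may be skipped. At most $2N(K-k_0+1)$ observations are then drawn in total, including those discarded by resampling. The expected total is $O(N_0)$.

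## 5 The Procedure with Augmentation

### 5.1 Moments of the Sample Size

**Theorem 7.** *Suppose there is a tie and $k_f^m=k_f^n=\infty$. Let $p>0$ and $0<\delta<\theta$. There are constants $c,C>0$, independent of $\epsilon$ and $h$, such that the following hold whenever $N_0\ge C$.*

*(i) $P(N>tN_0)\le Ct^{-\theta+\delta}$ for all $t\ge1$.*

*(ii) $P(N>tN_0)\ge ct^{-\theta-\delta}$ for $1\le t\le c\Lambda$.*

*(iii) $c\,\Lambda^{(p-\theta)_+-\delta}\le E(N/N_0)^p\le C\,\Lambda^{(p-\theta)_++\delta}$.*

**Proof.** (i) Put $n=tN_0$. Let $k'$ be the last $k>k_0$ with $n_k\le n$ at which $\mathcal E_k$ fails, and let $k'=k_0$ if there is none. On $\{N>n\}$, Lemma 1(i) shows that the walk avoids $A^\circ$ at all scheduled times in $(n_{k'},n]$. A union bound over the values of $k'$, the Markov property and Lemma 3(i) give

$$P(N>n)\le C\,EV(Z_{k_0})\Big(\frac{N_0}{n}\Big)^{\theta-\delta}+C\sum_{k>k_0}E[V(Z_k);\mathcal E_k^c]\Big(\frac{n_k}{n}\Big)^{\theta-\delta}.$$

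By Cauchy–Schwarz and (3), the expectations in the sum are at most $Ce^{-\beta n_k/2}$. The sum is therefore at most $Cn^{-\theta+\delta}$, which proves (i).

(ii) Take $O$, $B$ and $L$ from Lemma 3(ii). Let $F_j$ be the event that

- $Y(m)/\sqrt m\in O$ for $N_0\le m\le L^jN_0$;
- $Y(m)/\sqrt m\in B$ at $m=L^jN_0$;
- $\mathcal E_k$ holds whenever $N_0\le n_k\le L^jN_0$.

For large $N_0$, the central limit theorem and (3) give $P(F_0)\ge\gamma(B)/2$. The Markov property, Lemma 3(ii) and (3) give
$$P(F_{j+1})\ge L^{-\theta-\delta}P(F_j)-Ce^{-\beta L^jN_0}.$$
Iterating, we find that for large $N_0$ and all $j$,
$$L^{j(\theta+\delta)}P(F_j)\ge\frac{\gamma(B)}2-C\sum_{i\ge0}L^{(i+1)(\theta+\delta)}e^{-\beta L^iN_0}\ge\frac{\gamma(B)}4.$$

Let $b=r^{-1/2}\min_{\bar O}\Delta>0$. On $F_j$, Lemma 1(ii) gives $G_k\ge b/\sqrt{n_k}$ for $N_0\le n_k\le L^jN_0$. This exceeds $\epsilon$ whenever $n_k<b^2\Lambda N_0$. For $1\le t<b^2\Lambda$, choose the least $j$ with $L^j\ge t$. Then $F_j\subseteq\{N>tN_0\}$, and (ii) follows.

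(iii) The lower bound follows from $N\ge N_0$ and, when $c\Lambda\ge1$, from (ii) at $t=c\Lambda$.

For the upper bound, let $n_k$ be the largest scheduled size not exceeding $tN_0$. For large $N_0$ we have $n_k\ge tN_0/2$. Lemma 1(iii), Markov's inequality and (3) show that, for every $q>0$,
$$P(N>tN_0)\le P(\mathcal E_k^c)+P(M_k>\epsilon\sqrt{n_k})\le C_q(\Lambda/t)^q.$$
Put $\Lambda_1=\max\{\Lambda,2\}\le4\Lambda$. Use (i), with a parameter $\delta'$, up to $t=\Lambda_1^{1+\delta'}$, and the last bound beyond that point:
$$E(N/N_0)^p\le1+C\int_1^{\Lambda_1^{1+\delta'}}t^{p-1-\theta+\delta'}dt+C_q\Lambda_1^q\int_{\Lambda_1^{1+\delta'}}^\infty t^{p-1-q}dt.$$
The last term is bounded once $\delta'q\ge(1+\delta')p$. Taking $\delta'$ small enough proves (iii). ■

Theorems 5–7 answer the question of §1.

**Corollary 8.** *Suppose $k_f^m=k_f^n=\infty$, and let $\epsilon\downarrow0$.*

*(i) Assume $\sqrt n\,h(n)\to0$. Take $p=1$ if $r\ge2$, and $p=2$ if $r=1$. Then $E(N/N_0)^p\to1$ if there is no tie, and $E(N/N_0)^p\to\infty$ if there is a tie.*

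*(ii) If there is a tie and $r\ge2$, then*
$$EN=N_0^{\theta}\,\epsilon^{-2(1-\theta)+o(1)}.$$
*In particular, $EN\ge\epsilon^{-0.16}$ for all small $\epsilon$, however rapidly $h$ decreases.*

*(iii) If $h(n)=n^{-1/2}$, then $\epsilon^2N\to1$ in probability if and only if there is no tie.*

**Proof.** The assertions without a tie follow from Theorem 6. With a tie, (i) and (ii) follow from Theorems 7(iii) and 5(i).

In (iii) we have $\epsilon^2N_0\to1$. The event that $\Delta(W_t)>2\sqrt r\,t$ for all $t\in[1,2]$ is nonempty and open, so it has positive probability. Donsker's theorem, (3) and Lemma 1(ii) give $\liminf P(N>2N_0)>0$. ■

Part (iii) shows that the uniqueness assumption in Proposition 6 of [4] cannot simply be dropped. The exponent also matters for the inflation factor $n^{-1/2}$ used there. Multiplying the costs and the tolerance by $\sigma\ge1$ is equivalent to replacing $h$ by $h/\sigma$, which makes $\Lambda\to\sigma^2$. Under augmentation, with a tie and $r\ge2$, the limit points of $EN/N_0$ are therefore $\sigma^{2(1-\theta)+o(1)}$ as $\sigma\to\infty$.

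We have kept observations in fixed groups. For any partition into equal groups, however, $G_k$ is at least the single-replication gap estimate from the whole assessment stream. The proof of Theorem 7(ii) uses only a lower bound on $G_k$. So if the partition is redrawn at every iteration, the lower bounds of Theorem 7 still hold with $\theta_1(Q)$ in place of $\theta$.

### 5.2 Which Optimal Solution Is Returned

The resampling frequencies also determine how FSP breaks a tie. Start $W$ at the origin and put $T=\inf\{t\ge1:W_t\in A\}$. Lemma 2 gives $P(T>t)=t^{-\theta+o(1)}$.

**Proposition 9.** *Suppose there is a tie and $\sqrt n\,h(n)\to0$. Let $\epsilon\downarrow0$.*

*(i) If $k_f^m=k_f^n=\infty$, then $(N/N_0,v(\hat x_K))$ converges in distribution to $(T,v_T)$, where $v_T$ is the w.p.1 unique vertex with $W_T\in C_{v_T}^{\,r+1}$.*

*(ii) If $k_f^m=k_f^n<\infty$, then $P(v(\hat x_K)=v)\to p_v^{\,r+1}/\pi_r$ for each vertex $v$.*

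*(iii) If $k_f^m=\infty$ and $k_f^n<\infty$, then $P(v(\hat x_K)=v)\to p_v$ for each vertex $v$.*

**Proof.** By (3), we may assume that $\mathcal E_k$ holds for all $k\ge k_0$. Also $\epsilon\sqrt{N_0}\to0$.

(i) By the theorems of Donsker and Skorokhod, we may suppose that the interpolated process $Y(tN_0)/\sqrt{N_0}$ converges locally uniformly to $W_t$. On compact subsets of $[1,T)$, $\Delta(W_t)$ is bounded away from zero, so Lemma 1(ii) prevents stopping there. By Lemma 2(i), $W$ visits $A^\circ$ at times arbitrarily close to $T$, where Lemma 1(i) forces stopping. Hence $N/N_0\to T$.

The identity in Lemma 1(ii) now shows that each limit point of $v(\hat x_K)$ maximizes $\langle\cdot,W_T^i\rangle$ over $Q$ for every $i$. If there were two such maximizers, all $r+1$ blocks of $W_T$ would be orthogonal to a common edge of $Q$. This defines finitely many subspaces of codimension $r+1\ge2$, and w.p.1 Brownian motion avoids them at all positive times.

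(ii) By Theorem 6, $K-k_0$ is tight. Pass to a subsequence on which $k_0$ is constant modulo $k_f^n$. Over any fixed number of iterations from $k_0$ on, the $Z_k$ converge jointly to standard normal vectors. These are equal within a resampling period and independent between periods. By Lemma 1, the limiting procedure stops in the first period whose vector lies in $A^\circ$. Given this event, the vector lies in $C_v^{r+1}$ with probability $p_v^{r+1}/\pi_r$.

(iii) Tightness of $K-k_0$ gives $Z_K^0-Z_{k_0}^0\to0$ in probability. The central limit theorem completes the proof. ■

Resampling both streams thus favors the vertices that a single sampling problem already selects most often. Resampling only the assessment stream leaves the candidate's limiting law unchanged. The latter effect resembles the behavior reported in Table 1 of [4], although that experiment has a unique optimal solution.

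## 6 Examples

Table 1 lists the expected sample size for three inflation factors, from Theorems 6 and 7. With $h(n)=e^{-n}$, the probability of returning a nonoptimal solution is at most a constant times a positive power of $\epsilon$ in both columns, by (3).

| $h(n)$ | No tie, or assessment stream resampled | Tie, both streams augmented |
|---|---|---|
| $n^{-1/2}$ | $\sim\epsilon^{-2}$ | of order $\epsilon^{-2}$ |
| $n^{-1}$ | $\sim\epsilon^{-1}$ | $\epsilon^{-2+\theta+o(1)}$ |
| $e^{-n}$ | $\sim\ln(1/\epsilon)$ | $\epsilon^{-2+2\theta+o(1)}$ |

Table 1: $EN$ as $\epsilon\downarrow0$ for $r\ge2$, where $0<\theta<0.92$.

For a concrete family, take $d$ newsvendor problems with equal overage and underage costs:
$$X=[0,3]^d,\qquad f(x,\xi)=\sum_{j=1}^d|x_j-\xi_j|.$$
Let the demands be independent and uniform on $\{1,2\}$. Then $X^*=[1,2]^d$, and (B2) holds with $\eta_j=2\xi_j-3$ and $v_j(x)=x_j-3/2$. The polytope $Q$ is a cube, its normal cones are the orthants, and $\pi_r=2^{-rd}$.

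If $d=r=1$, disagreement means that two Brownian motions have opposite signs. The arcsine law gives
$$P(T>t)=\frac{2}{\pi^2}\arcsin^2\big(t^{-1/2}\big),\qquad t\ge1.$$
Hence $\theta=1$ and $ET=\infty$. By Proposition 9 and Fatou's lemma, augmentation gives $EN/N_0\to\infty$ in this case too, provided $\sqrt n\,h(n)\to0$.

For general $d$, we have $\gamma(C_v^a)\le((1+a)/2)^d$. Taking $a=1/((r+1)d)$ in (8) gives $g_a\le e\,2^{-rd}$. With $d=10$ and $r=2$, this yields $\theta<0.002$. Augmentation then requires $EN\ge\epsilon^{-1.99}$ for small $\epsilon$, whereas resampling with $h(n)=e^{-n}$ gives $EN\sim\ln(1/\epsilon)$. This comparison is asymptotic. In the limit, a fresh draw of both streams produces agreement with probability only $2^{-20}$, so the constants in Theorem 6 are poor here.

## 7 Conclusions

For the procedure of §2.1 under (B1) and (B2), ties determine whether resampling affects the order of the sample size. Without a tie, or with a resampled assessment stream, FSP stops within a bounded expected number of iterations after the inflation factor permits it. With a tie and augmented streams, the waiting time has a power tail that is cut off near $\epsilon^{-2}$. When $h(n)=o(n^{-1/2})$, this tail changes the order of the mean for every tie if $r\ge2$, and the order of the second moment for every tie if $r=1$.

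We have not settled the first moment for $r=1$. It would be enough to know whether $ET=\infty$ for every polytope, as it is for a segment. We have also not treated ties when only the candidate stream is resampled, or optimal solutions that are unique but nearly tied.
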